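# The Price of Weights in Set Cover: From Linear ε-Nets to Quasi-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For set cover instances of low shallow cell complexity, quasi-uniform sampling extends the guarantees given by ε-nets from unit costs to arbitrary weights. We ask how much can be said about the weighted problem when only the unit-cost guarantee is known.

Suppose that every submatrix of a 0,1-matrix with $n$ columns has unit-cost integrality gap at most a constant $\gamma$. We give a randomized polynomial-time, LP-relative $O_\gamma((\log n)^{1-\Omega(1/\gamma)})$-approximation for the weighted problem. This improves on the $O_\gamma(\log n)$ bound that follows from VC-dimension. Conversely, for every sufficiently large $\gamma$, we construct such matrices with weighted integrality gap $\Omega_\gamma((\log n)^{1-O(\gamma^{-1/5})})$. Thus hereditary linear-size ε-nets always save a power of $\log n$ in the weighted problem, and that power can be arbitrarily small.

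## 1 Introduction

Let $A$ be a 0,1-matrix whose $n$ columns represent sets and whose rows represent elements. Given positive column weights $w$, the set cover problem is

$$\text{(SC)}\qquad \min\{w^Tx : Ax\ge \mathbb 1,\ x\ge0,\ x\text{ integer}\}.$$

Its *integrality gap* is the ratio of its optimum to that of its LP relaxation. We identify a row $\rho$ with the set of columns in which it has a one. We write $x(\rho)=\sum_{v\in\rho}x_v$ and $|x|=\sum_vx_v$. Logarithms are base two.

For unit costs, small gaps come from small ε-nets [8, 12]. A small net may consist of expensive columns, so weights need a further idea. Varadarajan [20] supplied one by constructing *quasi-uniform* random nets, in which no column appears with probability much above its share. Chan, Grant, Könemann and Sharpe [9] sharpened this method. They proved a weighted gap of $O(\max\{1,\log\phi(n)\})$ for matrices of shallow cell complexity $n\phi(n)k^{O(1)}$, matching the known unit-cost bounds for disks and other objects of low union complexity.

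The method has since been extended to multi-cover [5], to instances that decompose into parts with few cells [10], and to online covering [7]. Other bounds on the weighted gap assume low hereditary discrepancy [4] or a hereditary two-colouring property [16]. Each of these results starts from a structural hypothesis. We ask whether the unit-cost bound is enough by itself:

> *If a set system and all its subsystems have linear-size ε-nets, how large can its weighted integrality gap be?*

We have not found this question in the literature. The closest work concerns independent sets in graphs, where the Hall ratio is a hereditary unweighted version of the fractional chromatic number. Dvořák, Ossona de Mendez and Wu [11] showed that the first can be bounded while the second is not. Steiner [19] showed that their ratio can be $(\log n)^{1-o(1)}$, using graphs of Hall ratio $O((\log\log n)^2)$. For bounded Hall ratio, the lower bounds in these papers are at most of order $\log\log n$. They do not directly give covering results, since vertex cover always has gap at most two.

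### 1.1 Hereditary gaps: unit costs and weights

**Definition 1.1.** Consider all submatrices of $A$ that have no zero row. Let $\gamma(A)$ be their largest integrality gap under unit costs, and let $\Gamma(A)$ be the supremum of their integrality gaps under arbitrary weights.

Unwinding the definition, $\gamma(A)\le\gamma$ is equivalent to the following statement.

> **(N)** For every $x\ge0$, the rows with $x(\rho)\ge1$ can be covered by at most $\gamma|x|$ columns from the support of $x$.

In other words, every probability measure on the columns has ε-nets of size $\gamma/\varepsilon$ within its support. Such a matrix has VC-dimension $O(\gamma)$, and the greedy algorithm then gives $\Gamma(A)=O(\gamma\log n)$. We know of no earlier improvement of this bound under hypothesis (N) alone.

**Theorem 1.1.** *For every integer $\gamma\ge1$ there are a constant $C_\gamma$ and a randomized algorithm, running in expected polynomial time, with the following property. Given a matrix $A$ with $n\ge2$ columns and $\gamma(A)\le\gamma$, and a fractional cover $x$, it returns a cover that contains each column $v$ with probability at most*
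$$C_\gamma(\log n)^{1-2^{-16}/\gamma}\,x_v .$$
*In particular, $\Gamma(A)\le C_\gamma(\log n)^{1-2^{-16}/\gamma}$.*

The results of [9] might suggest that the right bound is a constant. In fact, the exponent must tend to one as $\gamma$ grows.

**Theorem 1.2.** *There is an absolute constant $C_0$ such that, for all integers $r\ge1$ and $n$ with $\log n\ge(C_0r)^{2r+4}$, some matrix $A$ with $n$ columns satisfies*
$$\gamma(A)\le C_0r^5\qquad\text{and}\qquad \Gamma(A)\ge\frac{(\log n)^{1-1/(r+1)}}{C_0r^2}.$$

### 1.2 Consequences

Taking $r$ constant answers our question.

**Corollary 1.1.** *Every class of matrices with bounded $\gamma(A)$ has $\Gamma(A)=O((\log n)^{1-\delta})$ for some $\delta>0$. For every $\delta>0$, some class with bounded $\gamma(A)$ has $\Gamma(A)=\Omega((\log n)^{1-\delta})$.*

For large $\gamma$, the best possible saving $\delta$ lies between $\Omega(1/\gamma)$ and $O(\gamma^{-1/5})$. We leave the exact power of $\gamma$ open. Letting $r$ grow gives a nearly tight bound without any restriction on $\gamma$.

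**Corollary 1.2.** *The maximum of $\Gamma(A)/\gamma(A)$ over matrices with $n$ columns is $O(\log n)$ and $\Omega(\log n/(\log\log n)^{11})$.*

*Proof.* The upper bound is the greedy bound above. For the lower bound, take $r=\lfloor\log\log n/(4\log\log\log n)\rfloor$ in Theorem 1.2. ∎

The lower bounds concern the standard LP. We make no claim about hardness of approximation.

## 2 Proof of Theorem 1.1

We start with two standard observations.

**Lemma 2.1.** *Any $k$ columns of $A$ induce at most $(k+1)^{4\gamma(A)}$ distinct rows.*

*Proof.* Suppose $a$ columns are shattered, and keep the rows with exactly $\lceil a/2\rceil$ ones in them. This submatrix has fractional optimum at most $2$ and integer optimum above $a/2$. Hence $a<4\gamma(A)$, and the Sauer–Shelah lemma applies. ∎

The second observation is that, at the loss of a factor two, we may assume

$$1\le x(\rho)<2\quad\text{for all rows }\rho. \tag{2.1}$$

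Indeed, the rows with $2^i\le x(\rho)<2^{i+1}$ can be treated separately, using the vector $2^{-i}x$.

Put $d=4\gamma$ and $s=2^{16}\gamma$. In this section, asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed. We may assume that $n$ is large, since otherwise we can take all columns with $x_v\ge1/n$. After removing duplicates, there are $m\le(n+1)^d$ rows.

We next shorten the rows. Let $\ell$ be a sufficiently large multiple of $d\log n$. If $x_v\ge1/\ell$, set $y_v=x_v$. Otherwise, independently set $y_v=1/\ell$ with probability $\ell x_v$, and $y_v=0$ with the remaining probability. By the Chernoff bound, with probability at least $1/2$ every row satisfies $1/2\le y(\rho)\le3$. Repeat until this happens, so that $\mathbb E y_v\le2x_v$. Then delete the columns with $y_v=0$. We now have

$$y_v\ge1/\ell,\qquad y(\rho)\ge1/2,\qquad|\rho|\le3\ell. \tag{2.2}$$

It suffices to find a cover that contains each $v$ with probability $O((\log n)^{1-1/s})\,y_v$.

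### 2.1 Sampling with predictable rows

As in [9, 20], we make one column responsible for each row, take a random sample, and force the responsible column if the row is missed. Since we have no bound on the number of shallow cells, we assign responsibility using degrees and codegrees.

Set
$$q=\big\lceil(1+d\log(n+1))^{1/s}\big\rceil,\qquad \theta=\frac{(2s)^{-s}}{s^3q^{s-1}},\qquad K=\frac{3d}{\theta}.$$
Thus $q^s>\log m$ and $K=O((\log n)^{1-1/s})$. Also set
$$W_i=q^{s+1-i}\quad(1\le i\le s),\qquad t_i=sW_{i+1}\quad(1\le i<s).$$

Given a list $R$ of rows, let $\deg(u)$ count those containing $u$, and let $\deg(u,v)$ count those containing both $u$ and $v$. For $\deg(u)>0$, define
$$B_i(u)=\{v:\deg(u,v)\ge2^{-t_i}\deg(u)\}.$$
Then $u\in B_i(u)$, and (2.2) gives $|B_i(u)|\le3\ell\,2^{t_i}$.

**Definition 2.1.** A row $\rho\in R$ is *predictable* if $y(\rho\cap B_i(u))\ge\theta t_i$ for some $u\in\rho$ and some $i<s$. We fix one such pair, call $u$ *responsible* for $\rho$, and call $\rho\cap B_i(u)$ the *core* of $\rho$.

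**Lemma 2.2.** *In every nonempty sublist $R$ of the rows, at least half of the rows are predictable.*

We prove this key lemma in Section 2.3. It shows that the loop in Figure 1 runs for at most $1+\log m$ rounds.

**Figure 1.** The rounding procedure.

```
1: R ← all rows
2: while R is nonempty do
3:     Compute degrees and codegrees in R
4:     Record a responsible column and a core for each predictable row
5:     Remove the predictable rows from R
6: Sample each column v independently with probability min{1, K·y_v}
7: For each row missed by the sample, force its responsible column
8: Return the sampled and forced columns
```

**Claim 1.** *Each column $u$ is forced with probability at most $y_u$.*

*Proof.* Fix a round and an index $i$. By Lemma 2.1, the rows assigned to $u$ with this index have at most $(3\ell2^{t_i}+1)^d\le4^{dt_i}$ distinct cores. The sample misses each core with probability at most $e^{-K\theta t_i}=e^{-3dt_i}$. So it misses some such core with probability at most $2^{-t_i}\le2^{-q}$. Summing over rounds and indices gives
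$$s(1+\log m)2^{-q}\le1/\ell\le y_u. \qquad∎$$

The output is a cover, and it contains $v$ with probability at most $(K+1)y_v$. Theorem 1.1 therefore follows from Lemma 2.2.

### 2.2 An obstruction to small unit-cost gaps

We will turn many unpredictable rows into a nearly regular submatrix with small codegrees. The next lemma shows that such a submatrix has a large unit-cost gap. Its proof passes to a random subset of the columns, as in known lower bounds for ε-nets [1, 3, 15]. It then removes correlations by conditioning, an idea from [6, 18].

For row weights $\nu$, let $\nu(v)$ be the total weight of the rows containing $v$. Define $\nu(u,v)$ similarly for the rows containing both $u$ and $v$.

**Lemma 2.3.** *For each integer $s\ge4$ there is $\zeta>0$ with the following property. Let $B$ have $N\ge1$ columns, and between $s/2$ and $s$ ones in each row. Suppose its rows have nonnegative weights of total at least $N/(2s)$, with $\nu(v)\le16$ for all $v$ and $\nu(u,v)\le\zeta$ for all $u\ne v$. Then $s<2^{16}\gamma(B)$.*

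*Proof.* Write $g=\gamma(B)$. Choose a row $\rho$ with probability proportional to its weight. Every nonnegative function $F$ on the columns satisfies
$$\mathbb E\sum_{v\in\rho}F(v)\le\frac{32s}{N}\sum_vF(v). \tag{2.3}$$

Independently, let $U$ be a uniformly random subset of the columns. By (N), some set $C=C(U)\subseteq U$ of size at most $8gN/s$ covers all rows having at least $s/8$ ones in $U$. By (2.3) and Hoeffding's inequality,
$$\mathbb E|C\cap\rho|\le256g,\qquad\Pr[C\cap\rho=\emptyset]\le e^{-s/16}. \tag{2.4}$$
We will bound the last probability from below.

*Step 1: removing correlations.* Choose an integer $k$ with $3s/\sqrt k\le e^{-s}/2$, and put $\delta=1/(768sk)$. Let $Q_1,\dots,Q_k$ be random column sets, independent of each other and of $U$ and $\rho$, each containing every column independently with probability $\delta$. Let $\mathcal F_i$ record $Q_j$ and $C\cap Q_j$ for all $j\le i$, and put $f_i(v)=\Pr[v\in C\mid\mathcal F_i]$.

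For fixed $v$, these values form a martingale in $[0,1]$. Its expected squared increments sum to at most one, so
$$\frac1k\sum_{i=0}^{k-1}\mathbb E|f_{i+1}(v)-f_i(v)|\le k^{-1/2}. \tag{2.5}$$

For a fixed column set $Q$, define
$$E_{i,v}(Q)=\mathbb E\,\big|\Pr[v\in C\mid\mathcal F_i,C\cap Q]-f_i(v)\big|.$$
This lies in $[0,1]$, and it is nondecreasing in $Q$ by Jensen's inequality. Its mean at $Q=Q_{i+1}$ is $\mathbb E|f_{i+1}(v)-f_i(v)|$.

Suppose $\nu(v)\ge\sqrt\zeta$, and let $a$ be the weighted average of $E_{i,v}(\rho\setminus v)$ over the rows containing $v$. The rows on which this quantity is at least $a-1/k$ have total weight at least $\nu(v)/k$. Each of them meets, outside $v$, rows through $v$ of total weight at most $s\zeta$. We can therefore greedily select at least $1/(ks\sqrt\zeta)$ of them that are pairwise disjoint outside $v$.

The set $Q_{i+1}$ contains each selected $\rho\setminus v$ independently, with probability at least $\delta^s$. If $\zeta$ is small enough, it contains one of them with probability at least $1-1/k$. Monotonicity then gives
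$$a\le\mathbb E|f_{i+1}(v)-f_i(v)|+2/k.$$

On average, $\rho$ contains at most $2s\sqrt\zeta$ columns with $\nu(v)<\sqrt\zeta$. Hence, by (2.5) and for small $\zeta$, some index $i$ satisfies
$$\mathbb E_\rho\sum_{v\in\rho}E_{i,v}(\rho\setminus v)\le3s/\sqrt k+2s\sqrt\zeta\le e^{-s}.$$
Fix this index, and write $f=f_i$ and $\mathcal F=\mathcal F_i$.

For a fixed row, a column $v$ in it, and a set $I\subseteq\rho\setminus v$, conditioning on $C\cap(\rho\setminus v)$ gives
$$\mathbb E\,\Big|\Pr[C\cap(I\cup\{v\})=\emptyset\mid\mathcal F]-(1-f(v))\Pr[C\cap I=\emptyset\mid\mathcal F]\Big|\le E_{i,v}(\rho\setminus v).$$
Adding the columns of $\rho$ one at a time, and then averaging over $\rho$, we obtain
$$\Pr[C\cap\rho=\emptyset]\ge\mathbb E\prod_{v\in\rho}(1-f(v))-e^{-s}. \tag{2.6}$$

*Step 2: bounding the product.* The sets $Q_j$ are independent of $U$. Apart from them, $\mathcal F$ records at most $k\delta N$ bits on average. Since the indicators $U_v=\mathbf 1[v\in U]$ are independent, mutual information satisfies
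$$\sum_v\mathrm I(U_v;\mathcal F)\le \mathrm I(U;\mathcal F)\le k\delta N.$$
We have $f(v)\le\Pr[v\in U\mid\mathcal F]$, and a bit with mean above $3/4$ has entropy below $5/6$. Thus $\Pr[f(v)>3/4]\le6\,\mathrm I(U_v;\mathcal F)$. By (2.3), the probability that some $v\in\rho$ has $f(v)>3/4$ is at most $192sk\delta=1/4$.

By (2.4) and Markov's inequality, $\sum_{v\in\rho}f(v)>1024g$ also has probability at most $1/4$. Since $1-z\ge e^{-2z}$ on $[0,3/4]$, the expectation in (2.6) is at least $\frac12e^{-2048g}$. Comparing with (2.4) gives $e^{-2048g}\le4e^{-s/16}$. Hence $s\le2^{15}g+16\ln4<2^{16}g$. ∎

### 2.3 Proof of the key lemma

Suppose that more than half of the rows of $R$ are unpredictable. In each such row we first find $s$ columns whose degrees approach a common value much faster than their codegrees grow.

**Claim 2.** *Every unpredictable row $\rho$ contains distinct columns $X_1,\dots,X_s$ such that*

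$$2^{-W_i}\deg(X_s)\le\deg(X_i)\le\deg(X_s)\qquad(1\le i\le s), \tag{2.7}$$

$$\deg(X_i,X_j)<2^{-t_i}\deg(X_i)\qquad(1\le i<j\le s). \tag{2.8}$$

*Proof.* Place each $v\in\rho$ at position $h(v)=\log\deg(v)\in[0,q^s)$. Cut this interval into $q^{i-1}$ *windows* of level $i$, each of length $W_i$. These partitions are nested.

Choose $X_s\in\rho$ with probability proportional to $y$. Given $X_s$, choose $X_1,\dots,X_{s-1}$ independently. Here $X_i$ is drawn, proportionally to $y$, from the columns of $\rho$ in the level-$i$ window of $X_s$.

Condition on this level-$i$ window. For any $j>i$, the columns $X_i$ and $X_j$ are then independent, and both are distributed proportionally to $y$ within the window. This is because resampling $X_s$ within a subwindow preserves its distribution.

If the window has $y$-mass $\mu$ in $\rho$, it is chosen with probability at most $2\mu$. By unpredictability, the conditional probability that $X_j\in B_i(X_i)$ is at most $\theta t_i/\mu$. Therefore
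$$\Pr[X_j\in B_i(X_i)]\le2\theta t_iq^{i-1}=2\theta sq^{s-1}.$$
There are fewer than $s^2/2$ pairs, so (2.8) fails with probability less than $(2s)^{-s}$.

For $i<s$, let $Y_i=\Pr[h(X_i)\le h(X_s)\mid X_s]$. Given the level-$i$ window, $Y_i$ is a distribution function evaluated at a sample from the same distribution. Thus $\Pr[Y_i\le a]\le a$ for all $a\ge0$. With probability at least $1/2$, all the $Y_i$ exceed $1/(2s)$. So the upper bounds in (2.7) hold together with probability at least $(2s)^{-s}$. The lower bounds always hold.

Some outcome therefore satisfies both (2.7) and (2.8). Its columns are distinct by (2.8). ∎

Write $e(\rho)=\{X_1,\dots,X_s\}$. We now equalize degrees by random sampling, a familiar step in the search for regular subgraphs (see [14]).

By pigeonhole, there are a power of two $D$ and a list $R'$ of at least $|R|/(2q^s)$ unpredictable rows, all with $D/2\le\deg(X_s)<D$. Let $\deg'(v)$ count the rows $\rho\in R'$ with $v\in e(\rho)$. Put
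$$\beta=(\log n)^{-3},\qquad\Lambda=D/\beta,\qquad p_v=\deg'(v)/\Lambda.$$
By (2.7), $p_v\le\beta$ for every $v$.

Let $R''$ consist of the rows $\rho\in R'$ such that $\deg'(v)\ge\beta\deg(v)$ for all $v\in e(\rho)$. The number of rows lost is at most
$$\beta\sum_v\deg(v)\le3\beta\ell|R|\le6\beta\ell q^s|R'|=o(|R'|).$$

**Claim 3.** *Let $\xi=2^{-q}(2/\beta^2)^s=o(1)$. If $\rho\in R''$, $I\subseteq e(\rho)$ and $|I|\ge2$, then at most $\xi\Lambda\prod_{v\in I}p_v$ rows of $R$ contain $I$.*

*Proof.* Let $X_i$ be the member of $I$ of least index. By (2.8), the number of such rows is at most
$$2^{-sW_{i+1}}\deg(X_i)\le2^{-sW_{i+1}}\Lambda p_{X_i}/\beta.$$
By (2.7), each of the at most $s-1$ other members $v$ of $I$ has $p_v\ge\beta^22^{-W_{i+1}-1}$. The claim follows because $W_{i+1}\ge q$. ∎

Let $S$ contain each column $v$ independently with probability $p_v$. Give $\rho\in R''$ the weight
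$$\nu(\rho)=\frac{\mathbf 1[e(\rho)\subseteq S]}{\Lambda\prod_{v\in e(\rho)}p_v}.$$
Then $\mathbb E\nu(\rho)=1/\Lambda$ and $\mathbb E|S|=s|R'|/\Lambda$.

Conditioned on $e(\rho)\subseteq S$, the expected weight of a row $\rho'\in R''$ is $1/(\Lambda\prod_{v\in I}p_v)$, where $I=e(\rho)\cap e(\rho')$. Group the rows by $I$ and apply Claim 3. For distinct $u,v\in e(\rho)$, this gives
$$\mathbb E[\nu(v)\mid e(\rho)\subseteq S]\le1+2^s\xi\le2,\qquad\mathbb E[\nu(u,v)\mid e(\rho)\subseteq S]\le2^s\xi.$$

Let $S^\circ=\{v\in S:\nu(v)\le16\}$. Call $\rho\in R''$ *good* if

1. $\rho\cap S=e(\rho)$;
2. $|e(\rho)\cap S^\circ|\ge s/2$;
3. $\nu(u,v)\le\sqrt\xi$ for all distinct $u,v\in e(\rho)$.

Given $e(\rho)\subseteq S$, the first condition fails with probability at most $3\ell\beta=o(1)$. The expected size of $e(\rho)\setminus S^\circ$ is at most $s/8$, so the second fails with probability at most $1/4$. The third fails with probability $o(1)$ by Markov's inequality.

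The expected total weight of the good rows is therefore at least $(3/4-o(1))|R'|/\Lambda$, which exceeds $\mathbb E|S|/(2s)$. Fix an outcome in which this weight exceeds $|S|/(2s)$. For large $n$, the good rows and the columns $S^\circ$ form a submatrix of $A$ that satisfies the hypotheses of Lemma 2.3. This gives $s<2^{16}\gamma$, a contradiction. Lemma 2.2 and Theorem 1.1 follow. ∎

## 3 Remark on the hypothesis

The algorithm never constructs a unit-cost net, so it is enough that such nets exist. Moreover, the analysis uses (N) only for vectors $x$ that are constant on their support. Linear nets for the uniform measure on every set of columns therefore suffice.

It is essential that Definition 1.1 allows columns to be deleted. Appending an all-ones column to any matrix makes the unit-cost gap of every row-induced submatrix equal to one. Giving that column a huge weight restores the original weighted problem.

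## 4 Proof of Theorem 1.2

Our matrix has $L$ layers of columns, and each row has one column in each layer. The layers have very different sizes but equal total weight. Layers of this kind go back to Pyber, Rödl and Szemerédi [17], and they also underlie [11, 19].

We connect the layers by a tree of expanders, in the manner of the generator of Impagliazzo, Nisan and Wigderson [13]. This makes the weighted gap $\Omega(L)$. We then read each layer from a different graph in a tower of random lifts [2]. Rows that have separated before a large lift can afterwards meet only in an almost acyclic pattern, and this keeps the unit-cost gap small.

Fix integers $r\ge1$ and $b\ge100r^2$. For $1\le t\le r$, put
$$L=b^r,\qquad\epsilon=\frac1{4(r+1)},\qquad D_t=2^{7b^t},\qquad\Delta_t=2^{9b^t},\qquad M_t=\Delta_t^{6/\epsilon}.$$
The choice of $b$ ensures that
$$256b^2L^2\le2^b,\qquad2L\,D_1\cdots D_t\le\Delta_t. \tag{4.1}$$

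### 4.1 Sparse graphs

Call a graph *sparse* if every subgraph satisfies $|E|\le(1+\epsilon)|V|$. An *immersion* is a graph homomorphism that is injective on the neighbourhood of each vertex. Define
$$\Phi(H)=|E(H)|-(1+2\epsilon)|V(H)|.$$

**Lemma 4.1.** *Let $H\to H'$ be an immersion.*

*(i) If $H'$ is sparse, then so is $H$.*

*(ii) If $H$ is sparse and the map is onto, on both vertices and edges, then $\Phi(H')\ge\Phi(H)$.*

*Proof.* (i) By max-flow min-cut, a graph is sparse exactly when each edge can divide one unit between its ends so that no vertex receives more than $1+\epsilon$. Such a division pulls back along an immersion.

(ii) Let $\mu(\cdot)$ count preimages. Local injectivity gives $\mu(e)\le\mu(u)$ whenever $u$ is an end of $e$. Let $F$ be a component of the subgraph of $H'$ formed by the edges with $\mu(e)\ge2$. Summing over components, it suffices to show that
$$\sum_{e\in E(F)}(\mu(e)-1)\le(1+2\epsilon)\sum_{u\in V(F)}(\mu(u)-1).$$
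If $F$ is a tree, assign its edges to distinct endpoints. Otherwise $|E(F)|\ge|V(F)|$, and the sparsity of $H$ gives $\sum\mu(e)\le(1+\epsilon)\sum\mu(u)$. The inequality follows because $\mu(u)\le2(\mu(u)-1)$ on $F$. ∎

### 4.2 A tower of lifts

Let $T$ be the complete ordered $b$-ary tree of height $r$, with leaves $1,\dots,L$ from left to right. It has fewer than $2L$ nodes.

A *$T$-graph* has a vertex class $V_\sigma$ for each node $\sigma$ of $T$, and we say that these vertices lie *over* $\sigma$. If $\sigma$ has height $t$ and $\sigma'$ is a child of $\sigma$, then each vertex of $V_\sigma$ has exactly one neighbour in $V_{\sigma'}$, and each vertex of $V_{\sigma'}$ has exactly $D_t$ neighbours in $V_\sigma$. There are no other edges.

Suppose $\sigma$ has children $\sigma_1,\dots,\sigma_b$, and write $u_i$ for the neighbour of $u\in V_\sigma$ over $\sigma_i$. The graph is *$\delta$-mixing at $\sigma$* if all functions $f_i:V_{\sigma_i}\to[0,1]$ satisfy
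$$\operatorname*{avg}_{u\in V_\sigma}\prod_if_i(u_i)\ge\prod_i\operatorname{avg}f_i-\delta.$$
By multilinearity, it is enough to check indicator functions.

An *$M$-lift* replaces each vertex by a *fibre* of $M$ vertices, and each edge by a perfect matching between the two fibres. A lift of a $T$-graph is a $T$-graph, and its projection is an immersion. In a random lift, the matchings are uniform and independent.

**Lemma 4.2.** *There are $T$-graphs $G_1,G_{3/2},G_2,\dots,G_L$, each after the first a lift of its predecessor, with the following properties.*

*(a) $\log|V(G_L)|\le1000r^2b^{r+1}$.*

*(b) $G_L$ is $8^{-b^t}$-mixing at every node of height $t\ge1$.*

*(c) Let $\tau=\operatorname{lca}(j,j+1)$ have height $t$, and let $c\in\{j+\frac12,j+1\}$. Suppose a subgraph of $G_c$ lies over the subtree rooted at $\tau$ and has at most $\Delta_t$ vertices in each fibre of $G_c\to G_{c-1/2}$. Then it is sparse.*

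*Proof.* Start with a $T$-graph $G_0$ whose classes at height $t$ have size $D_1\cdots D_t$. Obtain the edges from $V_\sigma$ to each child class by composing a fixed $D_t$-to-one map with an independent random permutation of $V_\sigma$. By (4.1), $|V(G_0)|\le\Delta_r$.

Let $G_1$ be a random $M_r$-lift of $G_0$. Pass from $G_j$ to $G_{j+1}$ by two random $M_t$-lifts, where $t$ is the height of $\operatorname{lca}(j,j+1)$. Height $t$ occurs for $b^{r-t}(b-1)$ values of $j$, and $\log M_t=216(r+1)b^t$. This gives (a).

We choose these $2L$ graphs in order. At each step, we show that the two requirements below each fail with probability less than $1/2$.

*Mixing.* Let $\delta_t=8^{-b^t}/(2L)$. We require that $G_0$ has mixing error at most $\delta_t$ at height $t$, and that each lift adds at most $\delta_t$ to the error.

Fix a node $\sigma$ of height $t$ in the graph being chosen, put $N=|V_\sigma|$, and fix sets $A_i\subseteq V_{\sigma_i}$. Let $Y$ count the $u\in V_\sigma$ with $u_i\in A_i$ for all $i$. In $G_0$, the quantity $\mathbb EY/N$ is the product of the densities of the $A_i$. In a lift, it is at least this product minus the previous error. To see this, apply mixing in the previous graph to the fibre densities of the $A_i$.

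Expose the $bN$ relevant permutation values one at a time. A transposition changes $Y$ by at most two, so Azuma's inequality gives
$$\Pr[Y<\mathbb EY-\delta_tN]\le\exp(-\delta_t^2N/(8b))\le\exp(-8bN/D_t).$$
The last step uses $\delta_t^2D_t\ge64b^2$, which follows from (4.1). There are $2^{bN/D_t}$ choices of the sets and fewer than $L$ choices of $\sigma$. The total failure probability is at most $Le^{-7b}<1/2$. Adding the errors gives (b).

*Sparsity.* Consider a random $M$-lift of a graph with $N$ vertices and maximum degree at most $\Delta$, where $\Delta=\Delta_t$ and $M=M_t$. Call a subgraph *bad* if it is connected, has at most $\Delta$ vertices in each fibre, and satisfies $|E|>(1+\epsilon)|V|$. A bad subgraph with $v$ vertices has $v\ge4$. We may assume it has exactly $\lfloor(1+\epsilon)v\rfloor+1$ edges, so that it consists of a spanning tree and at most $v$ further edges.

There are at most $N(4\Delta M)^v$ candidates for the tree. The further edges are chosen among at most $v\Delta^2$ pairs, in at most $(e\Delta^2)^v$ ways. Each candidate with edge set $E$ is present with probability at most $(M-\Delta)^{-|E|}\le4^vM^{-(1+\epsilon)v}$. Hence a bad subgraph with $v$ vertices exists with probability at most
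$$N(16e\Delta^3M^{-\epsilon})^v\le N\Delta^{-v}. \tag{4.2}$$

For the lift $G_1\to G_0$, the sum of (4.2) over $v\ge4$ is less than $1/2$. So we can require all subgraphs of $G_1$ with at most $\Delta_r$ vertices to be sparse. By Lemma 4.1(i), every later graph inherits this property.

For a later lift, apply (4.2) to the part over the subtree of $\tau$, which has maximum degree at most $D_t+b\le\Delta_t$. Only $v>\Delta_r$ needs consideration. By (a) and (4.1), $\log N\le2^b$, so the sum is again less than $1/2$. This gives (c). ∎

We call the indices $1,\frac32,\dots,L$ *times*. Let $\omega$ be a vertex of $G_L$ over the root of $T$. Define $\omega(\sigma,i)$ by following edges from $\omega$ down to $V_\sigma$ and then projecting to $G_i$. The vertex $\omega(\sigma,i)$ determines $\omega(\sigma',i')$ whenever $\sigma'$ is in the subtree of $\sigma$ and $i'\le i$.

**Definition 4.1.** The rows of $A$ are the vertices of $G_L$ over the root. The columns of *layer* $j$ are the vertices of $G_j$ over leaf $j$. Row $\omega$ contains the columns $\omega(j,j)$ for $j=1,\dots,L$.

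### 4.3 The weighted gap

**Lemma 4.3.** $\Gamma(A)\ge L/8$.

*Proof.* Suppose $A_j$ contains at least a quarter of layer $j$, for each $j$. We first show that some row has its $j$th column in $A_j$ for all $j$.

Pull the sets back to $G_L$, which preserves their densities. At a node of height $t$, consider the vertices all of whose downward paths end in these sets. Their density is at least $2\cdot8^{-b^t}$. This holds for $t=0$, and it follows inductively from Lemma 4.2(b), because
$$(2\cdot8^{-b^{t-1}})^b-8^{-b^t}\ge2\cdot8^{-b^t}.$$
At the root, this gives the required row.

Now keep exactly half of the columns of each layer, and keep the rows with at least $L/2$ kept columns. Give each column the reciprocal of its layer's original size as its weight. The vector $x\equiv2/L$ is a fractional cover of weight one.

Let $C$ be a set of kept columns of weight less than $L/8$. It contains more than a quarter of the original layer in fewer than $L/2$ layers. In those layers, let $A_j$ be the deleted half. In the others, let $A_j$ be the kept columns outside $C$. The row found above is kept, and $C$ misses it. ∎

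### 4.4 Counting junctions

Let $P$ be a set of rows. Say that $\omega\in P$ is *alone at* $(\sigma,i)$ if no other $\omega'\in P$ has $\omega'(\sigma,i)=\omega(\sigma,i)$. It is then alone at $\sigma$ at all later times.

Fix an internal node $\tau$ with children $\tau_1,\dots,\tau_b$. For $g\ge2$, let $e_g$ be the last leaf under $\tau_{g-1}$.

**Lemma 4.4.** *Let $Z$ be a set of columns. Suppose that each $\omega\in P$ marks some leaves $j$ under $\tau_2,\dots,\tau_b$, all with $\omega(j,j)\in Z$. Suppose also that a row with a mark under $\tau_g$ is alone at $(\tau,e_g)$.*

*Call a pair $j<j'$ of consecutive marks of $\omega$ a* junction *if $\omega$ is alone at $(\operatorname{lca}(j,j'),j)$. Then the rows of $P$ have at most $3|P|+4|Z|$ junctions in total.*

*Proof.* We run backwards in time and build a graph from paths that lead to marked columns. Junctions will increase $\Phi$, and projections will not decrease it. To keep the graph sparse, we discard rows once many of them have merged.

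*Batches.* Scan the times from $L$ down to $1$. Whenever a vertex equals $\omega(\tau,i)$ for at least $2L$ rows of $P$ that are not yet in a batch, put all these rows in a *batch* with *date* $i$.

Split $P$ into two classes. The first consists of the rows with an integer date, and for it we put $c_g=e_g+1$. The second consists of all other rows, and for it we put $c_g=e_g+\frac12$. In either case, no row of the class has date $c_g-\frac12$.

From now on, consider only the rows of one class $P'$, and let $J$ be their number of junctions. It suffices to prove that $J\le3|P'|+2|Z|$.

*The sparse graphs.* Call a row *active at stage $g$* if it has no date or its date is less than $c_g$. A row with a mark under $\tau_g$ is active at stage $g$, because it is alone at $(\tau,e_g)$.

Let $H_g\subseteq G_{c_g}$ be the union of the downward paths from $\omega(\tau,c_g)$ to $\omega(j,c_g)$. The union is over all active rows $\omega$ and all their marks $j$ under $\tau_g,\dots,\tau_b$. Let $H_{b+1}$ be empty.

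The active rows are still unbatched after time $c_g-\frac12$ has been scanned. So fewer than $2L$ of them share any vertex $\omega(\tau,c_g-\frac12)$. If $\tau$ has height $t$, it follows that at most $2LD_1\cdots D_t\le\Delta_t$ of them share any vertex $\omega(\sigma,c_g-\frac12)$ with $\sigma$ in the subtree of $\tau$. Each row contributes at most one vertex over $\sigma$ to $H_g$. By Lemma 4.2(c), $H_g$ is sparse.

For $g=b,\dots,2$, we pass from $H_{g+1}$ to $H_g$ in two steps.

*Step 1: projecting and discarding.* Project $H_{g+1}$ to $G_{c_g}$. By Lemma 4.1(ii), this does not decrease $\Phi$. Then remove every vertex and edge not used by a row that is active at stage $g$, and call the result $H'$.

The rows that have just become inactive form whole batches. The rows of one batch share the vertex $\omega(\tau,c_g)$, so their paths together use fewer than $2L$ edges. Thus $\Phi$ drops by at most the number of discarded rows. Over all stages, the loss is at most $|P'|$.

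*Step 2: inserting the marks under $\tau_g$.* For an integer $j$ and a time $i\ge c_g$, define $K(j,i)$ as follows. Start with $H'$. For each row $\omega$ and each of its marks $j'\ge j$ under $\tau_g$, add a path. This path begins at $\omega(\tau,c_g)$ and continues through the vertices $\omega(\sigma,i)$, where $\sigma$ runs from $\tau_g$ down to $j'$.

For $i\ge i'\ge c_g$, project the part over the subtree of $\tau_g$ and fix everything else. This maps $K(j,i)$ onto $K(j,i')$, and we claim that it is an immersion. Local injectivity needs checking only at vertices over $\tau$. These have at most one neighbour over $\tau_g$, because rows with marks under $\tau_g$ are alone at $(\tau,c_g)$. Since $K(j,c_g)\subseteq H_g$, Lemma 4.1(i) shows that every $K(j,i)$ is sparse.

Process the leaves $j$ under $\tau_g$ from right to left. At leaf $j$, enlarge $K(j+1,j)$ to $K(j,j)$, and then project to $K(j,j-1)$. At the leftmost leaf, project to time $c_g$ instead. This sequence starts at $H'$ and ends at $H_g$. By Lemma 4.1(ii), none of its projections decreases $\Phi$.

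Consider the enlargement at $j$. Call an edge *forward* if it lies over an edge of the path in $T$ from $\tau$ to $j$, and direct it towards $j$. All new edges are forward, and at most one forward edge leaves each vertex. Define three counts:

- $a$ is the number of old vertices that acquire an outgoing forward edge;
- $p$ is the number of new vertices over $\tau$;
- $z$ is the number of new vertices over $j$.

Each new vertex that is not over $j$ has exactly one outgoing forward edge. So $|E|-|V|$ increases by $a-z$. Every new vertex is reached along forward edges from one of the $a+p$ vertices counted above, so there are at most $(r+1)(a+p)$ new vertices. Hence $\Phi$ increases by at least
$$a-z-2\epsilon(r+1)(a+p)=\frac a2-\frac p2-z. \tag{4.3}$$

Over all enlargements, the numbers $z$ sum to at most $|Z|$, since they count columns of $Z$ in distinct layers. The numbers $p$ sum to at most $|P'|$, since a row can create a vertex over $\tau$ only at its largest mark.

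Finally, the numbers $a$ sum to at least $J$. Let $(j,j')$ be a junction of $\omega$, and let $\sigma=\operatorname{lca}(j,j')$. At the enlargement for $j$, the vertex of $\omega$ over $\sigma$ is old, because it lies on the path for $j'$. No earlier path of $\omega$ leaves it by a forward edge, because $j$ and $j'$ are consecutive marks. No other row gives it such an edge, because $\omega$ is alone at $(\sigma,j)$, and also at $(\tau,c_g)$ in the case $\sigma=\tau$. So this vertex is counted by $a$. For the same reason, different rows give different vertices.

Since $H_2$ is sparse, adding (4.3) and the losses from Step 1 gives
$$0\ge\Phi(H_2)\ge J/2-|P'|/2-|Z|-|P'|. \qquad∎$$

### 4.5 The unit-cost gap

**Lemma 4.5.** $\gamma(A)=O(r^5)$.

*Proof.* We verify (N). As in (2.1), we may consider only rows of $x$-mass in $[1,2)$. Put $\eta=1/(256r^2)$. Take all columns with $x_v\ge\eta$, of which there are at most $|x|/\eta$, and discard the rows they cover.

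Let $j$ be a leaf under a node $\sigma$. Call $(\sigma,j)$ *heavy* for $\omega$ if the columns of $\omega$ at the leaves $j'\le j$ under $\sigma$ have mass at least $\eta$. These columns are determined by $\omega(\sigma,j)$. Two rows *conflict* if they share the vertex $\omega(\sigma,j)$ for some heavy pair. Let $P$ be a maximal conflict-free set of remaining rows. Each row of $P$ is alone at all its heavy pairs.

Read each row of $P$ in layer order, and take the columns at which its running mass first reaches $\eta,2\eta,\dots$. These are at most $2/\eta$ columns from the support of $x$. They meet every interval of the row that has mass at least $\eta$. Every remaining row belongs to $P$ or conflicts with a member of $P$, so all rows are now covered. It remains to bound $|P|$.

For each $\omega\in P$, walk down from the root of $T$. At a node $\tau$, let $g$ be least such that $\omega$ has mass at least $\eta$ under $\tau_1,\dots,\tau_g$. If its mass under the later children is at least $1/(4r)$, stop, and call that part of the row its *tail*. Otherwise move to $\tau_g$.

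Each move loses mass less than $\eta+1/(4r)\le1/(2r)$. Hence the mass under the current node stays above $1/2$, and $g$ always exists. Leaves have mass below $\eta$, so the walk stops at an internal node. Let $P_\tau$ be the set of rows that stop at $\tau$.

Fix $\tau$, and let $x_\tau$ be the total mass of the layers under it. Let $Z$ contain each column $v$ of these layers independently with probability $\min\{1,x_v/\eta\}$.

Every tail has mass at least $64r\eta$. We can therefore cut from it $32r$ consecutive blocks, each of mass in $[\eta,2\eta)$. Each block meets $Z$ with probability at least $1-1/e>1/2$. In each odd-numbered block that meets $Z$, mark the leaf of one column of $Z$. Each row of $P_\tau$ receives at least $8r$ marks in expectation. By the definition of the tail, the marks satisfy the hypothesis of Lemma 4.4 for $P_\tau$.

Suppose a row has marks $j_1<\dots<j_k$, and put $\sigma_i=\operatorname{lca}(j_i,j_{i+1})$. For $2\le i<k$, both $\sigma_{i-1}$ and $\sigma_i$ are ancestors of $j_i$. If $\sigma_i$ is not a proper descendant of $\sigma_{i-1}$, then $j_{i-1}$ lies under $\sigma_i$. A whole block lies between $j_{i-1}$ and $j_i$, so in this case $(\sigma_i,j_i)$ is heavy and $(j_i,j_{i+1})$ is a junction.

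A strictly descending run of internal nodes has length at most $r$. The row therefore has at least $k/r-2$ junctions, which is at least six in expectation. Taking expectations in Lemma 4.4 gives
$$6|P_\tau|\le3|P_\tau|+4x_\tau/\eta.$$

Each layer lies under $r$ internal nodes, so $|P|\le4r|x|/(3\eta)$. The cover has size at most
$$\frac{|x|}\eta+\frac{2|P|}{\eta}=O(r/\eta^2)\,|x|=O(r^5)\,|x|. \qquad∎$$

To finish the proof of Theorem 1.2, take
$$b=\left\lfloor\left(\frac{\log n}{1000r^2}\right)^{1/(r+1)}\right\rfloor.$$
For large enough $C_0$, the hypothesis on $n$ gives $b\ge100r^2$. By Lemma 4.2(a), the matrix has at most $n$ columns, and we pad it with zero columns. Moreover,
$$L=b^r\ge\tfrac12(b+1)^r\ge\frac{(\log n)^{1-1/(r+1)}}{2000r^2}.$$
Lemmas 4.3 and 4.5 now give the theorem. ∎
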